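# Self-Debiased Covariate Shift Adaptation Is Nearly Minimax under Uniform Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fitting a $k$-parameter linear model to $n$ labeled observations in order to predict on a population with a different covariate distribution. Kato, Matsui, and Inokuchi (2023) introduced a self-debiased (SDB) estimator for this task, which corrects a pilot fit by its own importance-weighted residuals. We ask whether self-debiasing can achieve anything that reweighting cannot. We answer this question when the model approximates the regression function uniformly within $\delta/\sqrt n$. Weighted least squares, even with the best weights, can exceed the minimax excess risk by an unbounded factor when $k=2$. In contrast, the optimal bias–variance trade-off for any single prediction is attained by an SDB estimator with Huber-type weights. For the whole parameter, the best linear estimator can lose a factor of order $k$. We construct an aggregate of SDB estimators that loses only $O(\log 2k)$ on every instance. It needs no bound on the density ratio and no convergence rate for its estimator. The proof also determines, up to the same logarithm, the finite-sample minimax excess risk over every bounded, convex, symmetric class of regression functions.

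## 1 Introduction

Suppose that a regression model will be used on a test population from which we have covariates but no outcomes. If the model is correct, ordinary least squares (OLS) on the train data is appropriate. If it is wrong, the usual remedy is weighted least squares (WLS) with the ratio of the test and train covariate densities (Shimodaira, 2000). For a nearly correct model, it is common to flatten this ratio, accepting some bias in return for a smaller variance.

Kato et al. (2023) consider a different construction. Their SDB estimator is a doubly robust estimator in which the auxiliary regression is a preliminary fit of the model itself. In their simulations it does worse than both OLS and WLS, and they retain it as a theoretical device. This leaves a natural question: is there a problem for which self-debiasing is the right method and no reweighting can replace it?

We show that there is one, namely regression with a uniformly bounded approximation error. We compare each method with the minimax risk of the *given* pair of covariate distributions and the given features.

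| Estimator | Worst ratio to the minimax risk | Result |
|---|---|---|
| WLS with the best nonnegative weights | unbounded, already for $k=2$ | Theorem 3.1 |
| Best linear estimator | of order $k$ | Theorem 3.2 |
| Aggregated SDB estimator | $O(\log 2k)$ | Theorem 4.3 |

The last line is our main result. The general guarantees known to us lose either a factor $k$, by estimating the coordinates separately (Donoho, 1994), or a factor that grows logarithmically with $n$ (Juditsky and Nemirovski, 2018, 2020). Our factor is logarithmic in $k$ and depends on nothing else.

**Organization.** Section 2 formulates the problem. Section 3 establishes the limits of importance weighting and of linear estimators. Section 4 presents our estimator and its guarantees, and Section 5 discusses earlier work. The appendices contain the proofs.

## 2 Basic Setup

### 2.1 Observations

We observe i.i.d. train data $\{(X_i,Y_i)\}_{i=1}^n$ and independent i.i.d. test covariates $\{\widetilde X_j\}_{j=1}^m$. Here $X_i\sim p$ and $\widetilde X_j\sim q$ take values in $\mathcal X\subset\mathbb R^d$, and
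$$Y_i=f_0(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2).$$
Let $\mathcal C$ be the σ-field generated by all covariates and any auxiliary randomness. The errors are independent of $\mathcal C$. In asymptotic statements, $m\to\infty$ with $n$ at an arbitrary rate.

### 2.2 Covariate Shift

The regression function $f_0$ is common to both populations. We assume that the density ratio $r_0=dq/dp$ exists. It may be unbounded.

**Assumption 2.1.** The numbers $\widehat r_1,\dots,\widehat r_n\ge0$ are $\mathcal C$-measurable, and $n^{-1}\sum_i|\widehat r_i-r_0(X_i)|=o_p(1)$.

**Remark.** Such estimates always exist. Take nested finite partitions that generate the Borel sets and have $M=o(\min\{n,m\})$ cells. Let $\widehat r_i$ be the ratio of the two empirical frequencies in the cell of $X_i$, and let $\bar r$ be the $p$-average of $r_0$ over each cell. For every $T>0$,
$$\mathbb E\Big[\frac1n\sum_i|\widehat r_i-\bar r(X_i)|\Big]\le\sqrt{M/m}+T\sqrt{M/n}+2\,\mathbb E_p[\bar r\,1\{\bar r>T\}].$$
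The assumption follows because $\bar r\to r_0$ in $L_1(p)$ by martingale convergence.

### 2.3 Parametric Regression Models

The model is $g_\beta=Z^\top\beta$, where $Z:\mathcal X\to\mathbb R^k$ is bounded and $\Sigma=\mathbb E_q[ZZ^\top]$ is positive definite. Write
$$Z_i=Z(X_i),\qquad \widehat\Sigma=\frac1m\sum_jZ(\widetilde X_j)Z(\widetilde X_j)^\top,\qquad \|\theta\|_\Sigma^2=\theta^\top\Sigma\theta.$$
Under a regression function $f$, the test-data risk is minimized by $\widetilde\beta(f)=\Sigma^{-1}\mathbb E_q[Zf]$. The excess risk of $\beta$ is $\|\beta-\widetilde\beta(f)\|_\Sigma^2$.

With probability tending to one, $\widehat\Sigma$ and $\sum_iZ_iZ_i^\top$ are invertible. We define our estimators on this event and set them to zero elsewhere.

### 2.4 Model Specification

We treat $\sigma>0$ and $\delta>0$ as known, and assume that $f_0$ belongs to
$$\mathcal F_n=\Big\{Z^\top\beta+h/\sqrt n:\ \beta\in\mathbb R^k,\ \sup_x|h(x)|\le\delta\Big\}.$$
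The function $h$ need only be measurable. At this scale, bias and standard deviation have the same order. Section 4.4 treats other scales.

**Remark.** Kato et al. (2023) state $\sqrt n$-consistency of the SDB estimator under fixed misspecification and a merely consistent ratio estimator. That statement needs a further condition. Let $p=q$ and $Z\equiv1$, let $f_0$ take the values $\pm1$ with mean zero, and use the weight $1+n^{-1/4}f_0$. The error is then $n^{-1/4}+O_p(n^{-1/2})$. On $\mathcal F_n$, consistency does suffice.

### 2.5 Minimax Risk

An *instance* is a tuple $(p,q,Z,\sigma,\delta)$. For a sequence of estimators, define
$$\mathsf R(\widehat\beta)=\lim_{H\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_n}\mathbb E_f\Big[H\wedge n\|\widehat\beta-\widetilde\beta(f)\|_\Sigma^2\Big],\qquad \mathfrak M=\inf_{\widehat\beta}\mathsf R(\widehat\beta).$$
The infimum includes nonlinear estimators and estimators that know $p$ and $q$.

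## 3 Limits of Importance Weighting and Linear Estimation

### 3.1 Importance Weighting versus Self-Debiasing

A *WLS estimator* minimizes $\sum_iw_i(Y_i-g_\beta(X_i))^2$. We allow any $\mathcal C$-measurable weights $w_i\ge0$ for which the minimizer is unique with probability tending to one. The weights may depend on the instance.

For $\kappa\in[0,1]^n$, let the pilot $\check\beta$ be any minimizer of $\sum_i(1-\kappa_i)(Y_i-g_\beta(X_i))^2$. The *SDB estimator* minimizes
$$\frac1n\sum_i\kappa_i\widehat r_i\Big\{(Y_i-g_\beta(X_i))^2-(g_{\check\beta}(X_i)-g_\beta(X_i))^2\Big\}+\frac1m\sum_j\big(g_{\check\beta}(\widetilde X_j)-g_\beta(\widetilde X_j)\big)^2 .$$
In closed form,
$$\widehat\beta^{\rm SDB}_\kappa=\check\beta+\widehat\Sigma^{-1}\frac1n\sum_i\kappa_i\widehat r_iZ_i(Y_i-Z_i^\top\check\beta).\tag{1}$$
The objective is that of Kato et al. (2023), who use an unweighted pilot, a power of the estimated ratio, and cross-fitting. We instead give a fraction $\kappa_i$ of observation $i$ to the correction and the rest to the pilot.

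**Theorem 3.1.** *For every $t\ge2$, there is an instance with $k=2$ and $\sup r_0=t^2$ on which every WLS estimator has $\mathsf R\ge3/14$, while one SDB estimator has $\mathsf R\le15/t^2$.*

Thus no flattening or clipping of the weights brings WLS within a bounded factor of $\mathfrak M$.

### 3.2 Linear Estimators

We call $\widehat\beta=\sum_iA_iY_i$ *linear* if the vectors $A_i\in\mathbb R^k$ are $\mathcal C$-measurable and $\sum_iA_iZ_i^\top=I$ with probability tending to one.

**Theorem 3.2.** *On every instance, some linear estimator has $\mathsf R\le320\,k\,\mathfrak M$. For every $k$, there is an instance on which all linear estimators have $\mathsf R\ge k\,\mathfrak M/78$.*

Both theorems are proved in Appendix A. The second shows that a nonlinear step is needed to improve on the factor $k$.

## 4 Aggregated SDB Covariate Shift Adaptation

### 4.1 Optimal Weights for a Single Prediction

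Fix $u\ne0$ and consider estimating $u^\top\widetilde\beta(f_0)$. The choice $u=Z(x)$ gives the prediction at $x$. Importance weighting corresponds to the coefficients $b_i=\widehat r_i\,u^\top\widehat\Sigma^{-1}Z_i$. For $s>0$, define
$$\widehat N_s(u)=\min_{a\in\mathbb R^n}\Big\{\frac\delta n\sum_i|a_i-b_i|+s\sigma\Big(\frac1n\sum_ia_i^2\Big)^{1/2}:\ \frac1n\sum_ia_iZ_i=u\Big\}.\tag{2}$$
Let $\widehat\psi_s(u)=n^{-1}\sum_ia_iY_i$, where $a$ is the minimizer. The function $\widehat N_s$ is a norm in $u$.

To interpret (2), write $f_0=Z^\top\beta+h/\sqrt n$ and put
$$\bar\beta=\beta+n^{-3/2}\,\widehat\Sigma^{-1}\sum_i\widehat r_iZ_ih(X_i).\tag{3}$$
We show in Appendix C that $\bar\beta=\widetilde\beta(f_0)+o_p(n^{-1/2})$. Every feasible $a$ satisfies
$$\sqrt n\Big(\frac1n\sum_ia_iY_i-u^\top\bar\beta\Big)=\frac1n\sum_i(a_i-b_i)h(X_i)+\frac1{\sqrt n}\sum_ia_i\varepsilon_i.\tag{4}$$
Hence (2) minimizes a bound on the bias plus $s$ standard deviations. Although the minimization ranges over all coefficient vectors that reproduce the model, its solution is always self-debiased.

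**Theorem 4.1.** *For every $u\neq0$ and $s>0$, there are $c\in\mathbb R^k$ and $\tau>0$ such that*
$$\widehat\psi_s(u)=u^\top\widehat\beta^{\rm SDB}_\kappa,\qquad \kappa_i=\min\Big\{1,\frac{\tau}{|b_i-c^\top Z_i|}\Big\}.$$

The proof is in Appendix B. An observation is moved toward the pilot when its importance-weighted coefficient is far from a linear function of the features.

### 4.2 The Aggregated Estimator

Different directions $u$ require different weights, so the estimates $\widehat\psi_s(u)$ need not come from one parameter. We reconcile them as follows.

A *panel* is a set $\mathcal U\subset\mathbb R^k\setminus\{0\}$ with $1\le|\mathcal U|\le e^{2k}$. Its *level* is $s(\mathcal U)=\sqrt{\max\{1,\log|\mathcal U|\}}$. A *plan* $\Pi$ is a finitely supported probability distribution on panels. Its sensitivity is
$$\widehat\Lambda(\Pi)=\min_{\|\theta\|_{\widehat\Sigma}=1}\ \sum_{\mathcal U}\Pi(\mathcal U)\max_{u\in\mathcal U}\frac{(u^\top\theta)^2}{\widehat N_{s(\mathcal U)}(u)^2}.\tag{5}$$
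A large panel examines many directions, but each of them must be estimated more conservatively.

Using only the covariates, choose a plan with $\widehat\Lambda(\Pi)\ge\frac12\sup_{\Pi'}\widehat\Lambda(\Pi')$. The supremum is positive and finite. Plans with rational entries suffice, so the choice can be made measurably. The *aggregated SDB estimator* $\widehat\beta^{\rm ASDB}$ is a minimizer of the convex function
$$Q(\beta)=\sum_{\mathcal U}\Pi(\mathcal U)\max_{u\in\mathcal U}\frac{\big(u^\top\beta-\widehat\psi_{s(\mathcal U)}(u)\big)^2}{\widehat N_{s(\mathcal U)}(u)^2}.\tag{6}$$

**Lemma 4.2.** *For every $n$ and $f_0\in\mathcal F_n$,*
$$\mathbb E\big[n\|\widehat\beta^{\rm ASDB}-\bar\beta\|^2_{\widehat\Sigma}\mid\mathcal C\big]\le28/\widehat\Lambda(\Pi).$$

*Proof.* Fix a panel $\mathcal U$ with level $s$. By (2) and (4),
$$\sqrt n\,|\widehat\psi_s(u)-u^\top\bar\beta|\big/\widehat N_s(u)\le\max\{1,|G_u|/s\},$$
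where each $G_u$ is standard normal given $\mathcal C$. Since $\mathbb Ee^{G_u^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_uG_u^2\le4\log(\sqrt2|\mathcal U|)\le6s^2$. Therefore $\mathbb E[nQ(\bar\beta)\mid\mathcal C]\le7$. The triangle inequality gives
$$\widehat\Lambda(\Pi)^{1/2}\|\widehat\beta^{\rm ASDB}-\bar\beta\|_{\widehat\Sigma}\le Q(\widehat\beta^{\rm ASDB})^{1/2}+Q(\bar\beta)^{1/2}\le2Q(\bar\beta)^{1/2},\tag{7}$$
and the claim follows. ∎

The lemma holds for arbitrary $\widehat r_i$. In (3), their errors are multiplied by the approximation error of the model.

### 4.3 Near-Minimaxity

For a convex symmetric class $\mathcal F$ of regression functions and $s\ge1$, let
$$K_s=\big\{\sqrt n\,\widetilde\beta(f):\ f\in\mathcal F,\ n\,\mathbb E_p[f^2]\le s^2\sigma^2\big\}.\tag{8}$$
Let $\epsilon(\mathcal F)$ be the infimum of all $\epsilon$ such that, for every $s\ge1$, the set $K_s$ is covered by at most $e^{s^2/4}$ closed $\|\cdot\|_\Sigma$-balls of radius $\epsilon$. For $\mathcal F=\mathcal F_n$, the sets $K_s$ do not depend on $n$, and we write $\epsilon_*=\epsilon(\mathcal F_n)$.

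**Theorem 4.3.** *Under Assumption 2.1, every instance satisfies*
$$\epsilon_*^2/320\ \le\ \mathfrak M\ \le\ \mathsf R(\widehat\beta^{\rm ASDB})\ \le\ 1120\,\log_2(2k)\,\epsilon_*^2 .$$
*In particular, $\mathsf R(\widehat\beta^{\rm ASDB})\le C\log_2(2k)\,\mathfrak M$ for a universal constant $C$.*

The proof is in Appendix C. Its main step shows that a sensitive plan exists. If none did, some random unit vector would be nearly invisible to every panel. We could then halve the number of bits describing this vector at a small cost in squared error, and repeat until few bits remain. There are at most $\log_2(2k)$ halvings, and their errors are orthogonal. Their total is too small to account for the length of a unit vector.

### 4.4 Finite Samples and General Regression Classes

When $p$ and $q$ are known, the argument needs neither asymptotics nor the particular form of $\mathcal F_n$.

**Theorem 4.4.** *Let $\mathcal F$ be a convex symmetric class of functions bounded by $B$, and let $n\ge8k$. Then*
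$$\frac{\epsilon(\mathcal F)^2}{320}\le\inf_{\widehat\beta}\sup_{f\in\mathcal F}n\,\mathbb E_f\|\widehat\beta-\widetilde\beta(f)\|_\Sigma^2\le C\Big(1+\frac{B^2}{\sigma^2}\Big)\log_2(2k)\,\epsilon(\mathcal F)^2,$$
*where $C$ is universal and the estimators may depend on $p$ and $q$.*

The proof, in Appendix E, applies (6) to median-of-means estimates. The theorem covers a bounded linear model plus a uniform error of any size. It also covers Hölder balls and balls in the reproducing kernel Hilbert space of a bounded kernel.

## 5 Related Work

Flattened importance weights go back to Shimodaira (2000). Later variants include relative density ratios (Yamada et al., 2011), their implicit use through a test-side penalty (Yamamoto and Wainwright, 2026), and averaging over exponents (Zhang et al., 2026). Su et al. (2020) shrink the weights inside a doubly robust estimator. Ge et al. (2024) prove that maximum likelihood is minimax for correct models, and that weighted likelihood is minimax for certain worst-case misspecified problems. Lei et al. (2021) and Pathak et al. (2024) obtain instance-wise results under ellipsoidal constraints, using linear estimators.

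Uniform approximation error is studied by Amortila et al. (2024). Their method prevents covariate shift from amplifying this error, with a bound expressed through $\sup r_0$. Maran and Szepesvári (2025) study its amplification by least squares under uniform loss. Our benchmark is instead the minimax excess risk of each instance, which can be far smaller than $\delta^2$.

The approximately linear model is due to Sacks and Ylvisaker (1978), who find the minimax linear estimator of one linear function of its parameter. Program (2) is of their type and is also close to those of Armstrong and Kolesár (2021). Lemma C.1 is the modulus-of-continuity duality of Donoho (1994). What Theorem 4.1 adds is the identification of the solution with self-debiasing. The lower bound in Theorem 3.2 adapts the classical computation of the projection constant of Euclidean space (Grünbaum, 1960).

For vector parameters, the closest work is by Juditsky and Nemirovski (2018, 2020). Their polyhedral estimator also fits a parameter to many linear statistics, and (6) builds on that idea. For sets defined by quadratic constraints, their near-optimality factors grow with the logarithm of the number of constraints. A uniform error bound imposes one constraint per observation. Combining panels of different sizes removes this dependence.

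Local entropy determines the risk for a directly observed mean under Euclidean loss (Neykov, 2023). In (8), distinguishability and loss are measured in different geometries, so the usual upper bound by pairwise tests does not apply. Lemma C.3 takes its place. The lemma is related in spirit to entropy duality (Artstein et al., 2004), but its proof is self-contained. Directional median-of-means estimates are used by Lugosi and Mendelson (2019).

## 6 Conclusion

Under uniform misspecification, self-debiasing gives the optimal linear trade-off for each prediction, while importance weighting can be arbitrarily worse. Aggregating self-debiased predictions attains the minimax excess risk of every instance up to $O(\log 2k)$.

These guarantees are statistical. Panels may be exponentially large in $k$, we give no efficient way to find a plan, and the constants are not optimized. We do not know whether the logarithm is necessary for this estimator.

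## References

- Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.
- Artstein, S., Milman, V., and Szarek, S. (2004). Duality of metric entropy. *Annals of Mathematics* 159.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Ge, J., Tang, S., Fan, J., Ma, C., and Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.
- Grünbaum, B. (1960). Projection constants. *Transactions of the AMS* 95.
- Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning* 1.
- Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics* 14.
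- Kato, M., Matsui, K., and Inokuchi, R. (2023). Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv:2310.16638.
- Lei, Q., Hu, W., and Lee, J. (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.
- Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields* 175.
- Maran, D. and Szepesvári, C. (2025). Beyond least squares: uniform approximation and the hidden cost of misspecification. *NeurIPS*; arXiv:2612.22499.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* 69.
- Pathak, R., Wainwright, M., and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics* 52.
- Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6.
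- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90.
- Su, Y., Dimakopoulou, M., Krishnamurthy, A., and Dudík, M. (2020). Doubly robust off-policy evaluation with shrinkage. *ICML*.
- Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. (2011). Relative density-ratio estimation for robust distribution comparison. *NeurIPS*.
- Yamamoto, K. and Wainwright, M. (2026). TILT: target-induced loss tilting under covariate shift. arXiv:2605.14280.
- Zhang, Y., Xie, T., and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.

## Appendix A Proofs of Theorems 3.1 and 3.2

The following fact handles the truncation in $\mathsf R$. If $\xi\ge0$, $\mathbb E\xi\ge c>0$, and $\mathbb E\xi^2\le D(\mathbb E\xi)^2$, then
$$\mathbb E[H\wedge\xi]\ge c-Dc^2/H.\tag{9}$$
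To see this, apply $H\wedge x\ge x-x^2/H$ to $c\xi/\mathbb E\xi\le\xi$. Below, $\bar Y_x$ is the mean of the train outcomes at $x$.

### Proof of Theorem 3.1

Let $\delta=1$ and $\sigma=1/t$. The covariate takes four values.

| $x$ | $Z(x)^\top$ | $p(x)$ | $q(x)$ |
|---|---|---|---|
| 1 | $(1,0)$ | $(1-t^{-4})/3$ | $1-t^{-2}$ |
| 2 | $(t,0)$ | $(1-t^{-4})/3$ | $0$ |
| 3 | $(0,t)$ | $(1-t^{-4})/3$ | $0$ |
| 4 | $(t,t)$ | $t^{-4}$ | $t^{-2}$ |

The target satisfies $\widetilde\beta_1=f(1)$ and $\widetilde\beta_1+\widetilde\beta_2=f(4)/t$. The loss is
$$\|\theta\|_\Sigma^2=(1-t^{-2})\theta_1^2+(\theta_1+\theta_2)^2\ge\tfrac37\theta_2^2.$$

**Step 1: The SDB estimator.** Take $\kappa_i=1\{X_i=1\}$, and let $\widehat r_i$ be the ratio of empirical frequencies. By (1), the fitted value is $\bar Y_1$ at $x=1$ and equals the pilot's fitted value at $x=4$.

The pilot estimates $\widetilde\beta_1+\widetilde\beta_2$ by the inverse-variance weighted average of $\bar Y_4/t$ and $(\bar Y_2+\bar Y_3)/t$. After scaling by $\sqrt n$, its bias is at most $3/t$. Since $p(x)>1/4$ for $x\le3$, its limiting variance is at most $8t^{-4}$. The estimate $\bar Y_1$ is unbiased, with scaled limiting variance at most $4t^{-2}$. Hence $\mathsf R\le13t^{-2}+8t^{-4}\le15t^{-2}$.

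**Step 2: WLS estimators.** Let $y_1$ be the weighted mean outcome at $x=1$. For $x\ge2$, let $y_x$ be the weighted mean outcome divided by $t$. Up to a constant, the objective is
$$W_1(y_1-\beta_1)^2+W_2(y_2-\beta_1)^2+W_3(y_3-\beta_2)^2+W_4(y_4-\beta_1-\beta_2)^2$$
with $W_x\ge0$. Minimizing first over $\beta_1$ gives
$$\widehat\beta_2=(1-\gamma)y_3+\gamma\{y_4-\alpha y_1-(1-\alpha)y_2\}$$
for $\mathcal C$-measurable $\alpha,\gamma\in[0,1]$.

Take $f=1\{x=1\}/\sqrt n$, so that $\widetilde\beta_2=-1/\sqrt n$. Given $\mathcal C$, the variable $\sqrt n(\widehat\beta_2-\widetilde\beta_2)$ is Gaussian with mean $1-\gamma\alpha\ge1-\gamma$. If $n_4$ counts the observations at $x=4$, its variance is at least
$$\gamma^2n\sigma^2/(t^2n_4)=\gamma^2(1+o_p(1)).$$
Its second moment is therefore at least $1/2-o_p(1)$. Applying (9) conditionally with $D=3$ gives $\mathsf R\ge3/14$. ∎

### Proof of Theorem 3.2

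The upper bound is proved at the end of Appendix C. For the lower bound, let $\mathcal S$ be a finite $1/2$-net of the unit sphere in $\mathbb R^k$. The covariate space consists of $\mathcal S$ and $k$ further points $1,\dots,k$. Set $Z(x)=x$ on $\mathcal S$ and $Z(j)=\sqrt k\,e_j$.

Let $q$ be uniform on $\{1,\dots,k\}$, so that $\Sigma=I$. Let $\delta=1$ and $\sigma<1$. The distribution $p$ spreads mass $\sigma^2$ uniformly over $\{1,\dots,k\}$ and the remaining mass uniformly over $\mathcal S$.

**Step 1: A nonlinear estimator.** Let $\widehat\beta$ minimize $\max_{x\in\mathcal S}|\bar Y_x-x^\top\beta|$, and put $\zeta=\sqrt n\max_{x\in\mathcal S}|\bar Y_x-f(x)|$. For $f=Z^\top\beta+h/\sqrt n$, the net property gives $\sqrt n|\widehat\beta-\beta|\le4(1+\zeta)$. Bessel's inequality gives $\sqrt n|\beta-\widetilde\beta(f)|\le1$. Moreover,
$$\mathbb E[\zeta^2\mid\mathcal C]\le\sigma^2|\mathcal S|^2/(1-\sigma^2)+o_p(1).$$
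Thus $\mathfrak M\le26$ for sufficiently small $\sigma$, which we now fix.

**Step 2: Linear estimators.** Draw $v$ uniformly from the sphere. Let $\sqrt nf(x)=\operatorname{sign}(v^\top x)$ on $\mathcal S$, and let $f=0$ elsewhere. Then $\widetilde\beta(f)=0$. Given $\mathcal C$ and $v$, the vector $\sqrt n\widehat\beta$ is Gaussian with mean and total variance
$$\mu(v)=\sum_{X_i\in\mathcal S}A_i\operatorname{sign}(v^\top Z_i),\qquad V=n\sigma^2\sum_i|A_i|^2.$$
Put $\gamma=k^{-1}\sum_{X_i\in\mathcal S}A_i^\top Z_i$. Rotational invariance gives $\mathbb E_v[v^\top\mu(v)]=k\gamma\,\mathbb E|v_1|$. Since $\mathbb E|v_1|\ge\sqrt{2/(\pi k)}$, we get $\mathbb E_v|\mu(v)|^2\ge2k\gamma^2/\pi$.

Taking traces in $\sum_iA_iZ_i^\top=I$ gives $\sum_{X_i\notin\mathcal S}A_i^\top Z_i=k(1-\gamma)$. If $n_1$ observations lie outside $\mathcal S$, the Cauchy–Schwarz inequality yields $V\ge k(1-\gamma)^2n\sigma^2/n_1$. Here $n\sigma^2/n_1\to1$ in probability, and
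$$\min_\gamma\{2\gamma^2/\pi+(1-\gamma)^2\}=2/(2+\pi)>1/3.$$
Hence $\mathbb E[n|\widehat\beta|^2\mid\mathcal C]\ge k/3$ with probability tending to one, where the expectation includes $v$.

Finally, $|\mu(v)|^2\le V/\sigma^2$, so (9) applies with $D=8(\sigma^{-4}+3)$. We conclude that $\mathsf R\ge k/3\ge k\,\mathfrak M/78$. ∎

## Appendix B Proof of Theorem 4.1

The objective in (2) is coercive. It is strictly convex on the feasible affine set, which does not contain zero. Hence there is a unique minimizer $a\ne0$.

Put $\tau=\delta(n^{-1}\sum_ia_i^2)^{1/2}/(s\sigma)$. After rescaling the multiplier, the optimality conditions state that for some $c\in\mathbb R^k$,
$$a_i+\tau\eta_i=c^\top Z_i,\qquad\eta_i\in\partial|\cdot|(a_i-b_i).$$
If $|b_i-c^\top Z_i|\le\tau$, then $a_i=b_i$. Otherwise $a_i=c^\top Z_i+\tau\operatorname{sign}(b_i-c^\top Z_i)$. In both cases,
$$a_i=\kappa_ib_i+(1-\kappa_i)c^\top Z_i.$$

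The constraint in (2) becomes $u-n^{-1}\sum_i\kappa_ib_iZ_i=n^{-1}\sum_i(1-\kappa_i)Z_iZ_i^\top c$. Substituting this into (1) and using the normal equations of the pilot, we obtain
$$u^\top\widehat\beta_\kappa^{\rm SDB}=\frac1n\sum_i\kappa_ib_iY_i+c^\top\frac1n\sum_i(1-\kappa_i)Z_iZ_i^\top\check\beta=\frac1n\sum_ia_iY_i.$$
The argument does not require the pilot to be unique. ∎

## Appendix C Proof of Theorem 4.3

After a linear change of parameter, we may assume $\Sigma=I$. Let $\mathcal F$ be either $\mathcal F_n$ or a class as in Theorem 4.4. The sets $K_s$ are convex, symmetric, and increasing in $s$, and they satisfy $K_s\subset sK_1$. They are also bounded. For $\mathcal F_n$ this follows from $\mathbb E_p[ZZ^\top]\succ0$, and taking $h=0$ shows that they have nonempty interior.

Let $N_s(u)=\sup_{\theta\in K_s}u^\top\theta$. Define $\Lambda(\Pi)$ by (5) with $N_s$ and $I$ in place of $\widehat N_s$ and $\widehat\Sigma$. We use three lemmas, which are proved in Appendix D.

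**Lemma C.1.** *For all $u$ and $s\geq 1$,*
$$N_s(u)=\min_{a\in L_2(p)}\Big\{\sqrt n\sup_{f\in\mathcal F}\big|\mathbb E_p[af]-u^\top\widetilde\beta(f)\big|+s\sigma\|a\|_{L_2(p)}\Big\}.$$

**Lemma C.2.** *If $0<\epsilon<\epsilon(\mathcal F)$, then every estimator satisfies*
$$\sup_{f\in\mathcal F}\mathbb P_f\big(\sqrt n|\widehat\beta-\widetilde\beta(f)|\ge\epsilon/8\big)\ge1/5.$$

**Lemma C.3.** *If the sets $K_s$ have nonempty interior and $\epsilon>\epsilon(\mathcal F)$, then some plan satisfies*
$$\Lambda(\Pi)>\frac1{20\log_2(2k)\,\epsilon^2}.$$

**Step 1: Lower bound.** Lemma C.2 holds for every $n$, so $\mathfrak M\ge\epsilon_*^2/320$.

**Step 2: The surrogate target.** For $f=Z^\top\beta+h/\sqrt n$,
$$\sqrt n\big(\bar\beta-\widetilde\beta(f)\big)=\widehat\Sigma^{-1}\frac1n\sum_i\widehat r_iZ_ih(X_i)-\mathbb E_p[r_0Zh].$$
By Assumption 2.1, replacing $\widehat r_i$ by $r_0(X_i)$ and $\widehat\Sigma$ by $I$ changes this by $o_p(1)$, uniformly in $h$. For any $T>0$, truncating $r_0$ at $T$ bounds the expected norm of what remains by
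$$\delta\sup_x|Z(x)|\,\big(T/\sqrt n+2\,\mathbb E_p[r_01\{r_0>T\}]\big).$$
Therefore, for every $\eta>0$,
$$\sup_{\beta,h}\mathbb P\big(\sqrt n|\bar\beta-\widetilde\beta(f)|>\eta\big)\to0.\tag{10}$$

**Step 3: The empirical norms.** For $\mathcal F_n$, the first term in Lemma C.1 is infinite unless $\mathbb E_p[aZ]=u$. In that case it equals $\delta\,\mathbb E_p|a-r_0u^\top Z|$. Let $a$ be a minimizer, and set
$$a_i=a(X_i)+c_n^\top Z_i,\qquad c_n=\Big(\frac1n\sum_iZ_iZ_i^\top\Big)^{-1}\Big(u-\frac1n\sum_ia(X_i)Z_i\Big)=o_p(1).$$
This vector is feasible in (2). The law of large numbers and Assumption 2.1 give, for fixed $u$ and $s$,
$$\widehat N_s(u)\le N_s(u)+o_p(1).\tag{11}$$

**Step 4: Upper bound.** Fix $\epsilon>\epsilon_*$, and let $\Pi_0$ be a plan from Lemma C.3. It does not depend on $n$ and involves finitely many directions. By (11), the selected plan satisfies
$$\widehat\Lambda(\Pi)\ge\tfrac12\widehat\Lambda(\Pi_0)\ge\tfrac12\Lambda(\Pi_0)-o_p(1).$$
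Lemma 4.2, (10), and Minkowski's inequality now give
$$\mathbb E_f\big[n|\widehat\beta^{\rm ASDB}-\widetilde\beta(f)|^2\mid\mathcal C\big]\le56/\Lambda(\Pi_0)+o_p(1).$$
The remainder is uniform in $f$, in the sense of (10). Since $\mathbb E[H\wedge\xi]\le\mathbb E[H\wedge\mathbb E(\xi\mid\mathcal C)]$, we obtain $\mathsf R(\widehat\beta^{\rm ASDB})\le1120\log_2(2k)\epsilon^2$. Let $\epsilon\downarrow\epsilon_*$. ∎

**Upper bound in Theorem 3.2.** Because $e^{1/4}<2$, the set $K_1$ is covered by a single ball of any radius exceeding $\epsilon(\mathcal F)$. By symmetry,
$$K_1\subset\{\theta:|\theta|\le\epsilon(\mathcal F)\}.\tag{12}$$
The estimator $(\widehat\psi_1(e_j))_{j\le k}$ is linear. By (4) and (10)–(12), its risk is at most $\sum_jN_1(e_j)^2\le k\epsilon_*^2\le320\,k\,\mathfrak M$. ∎

## Appendix D Proofs of Lemmas C.1–C.3

### Proof of Lemma C.1

We use the Fenchel–Rockafellar theorem. If two convex functions $\varphi,\chi$ on a normed space are finite at a common point at which $\varphi$ is continuous, then
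$$\inf(\varphi+\chi)=\max_a\{-\varphi^*(a)-\chi^*(-a)\}.$$

On $L_2(p)$, let $\varphi$ be zero on the ball of radius $s\sigma$ and $+\infty$ elsewhere. Let $\chi(g)=-u^\top\widetilde\beta(g)$ on $\sqrt n\mathcal F$ and $+\infty$ elsewhere. This is well defined because $q\ll p$. The hypothesis holds at zero, and $\inf(\varphi+\chi)=-N_s(u)$. The conjugates are
$$\varphi^*(a)=s\sigma\|a\|_{L_2(p)},\qquad\chi^*(-a)=\sqrt n\sup_{f\in\mathcal F}\{u^\top\widetilde\beta(f)-\mathbb E_p[af]\}.$$
Symmetry of $\mathcal F$ supplies the absolute value. ∎

### Proof of Lemma C.2

For some $s\ge1$, the set $K_s$ has no cover by $e^{s^2/4}$ or fewer balls of radius $\epsilon$. Greedy selection gives $M>e^{s^2/4}$ points of $K_s$ at mutual distance greater than $\epsilon$. In particular, $M\ge2$. Let $f_1,\dots,f_M$ be corresponding functions in (8).

Let $P_l$ be the law of the data under $f_l/4\in\mathcal F$, and let $P_0$ be the law under $f=0$. Then
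$$\mathrm{KL}(P_l\|P_0)=\frac{n\,\mathbb E_p[f_l^2]}{32\sigma^2}\le\frac{s^2}{32}\le\frac{\log M}8.$$

If $M\ge3$, Fano's inequality bounds the average error of any test among $P_1,\dots,P_M$ below by $1-1/8-\log2/\log3>1/5$. If $M=2$, Pinsker's inequality gives $\mathrm{TV}(P_1,P_2)\le\frac12\sqrt{\log2}<0.42$, so the error again exceeds $1/5$. The scaled targets are more than $\epsilon/4$ apart, and the claim follows by testing with the nearest target. ∎

### Proof of Lemma C.3

Put $J=\log_2(2k)\ge1$ and $\lambda=1/(20J\epsilon^2)$. Suppose that $\Lambda(\Pi)\le\lambda$ for every plan.

**Step 1: A least favorable random direction.** Consider the expected value of the summand in (5), with population norms, when $\theta$ has law $\mu$ on the unit sphere and $\mathcal U$ has law $\Pi$. It is affine in each law and weakly continuous in $\mu$. The set of laws $\mu$ is weakly compact. By Ky Fan's minimax theorem, there is a random unit vector $\theta$ such that
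$$\mathbb E\max_{u\in\mathcal U}\frac{(u^\top\theta)^2}{N_{s(\mathcal U)}(u)^2}\le\lambda\quad\text{for every panel }\mathcal U.\tag{13}$$

**Step 2: Conditional means are small.** Let $\|\eta\|_s=\max\{u^\top\eta:N_s(u)=1\}$. This is the norm whose unit ball is the closure of $K_s$.

Let $1\le s^2\le2k$. Take a partition $\mathcal P$ of the sphere into at most $e^{s^2}$ cells, and put $\eta=\mathbb E[\theta\mid\mathcal P]$. On each cell, choose $u$ with $N_s(u)=1$ and $u^\top\eta=\|\eta\|_s$. These vectors form a panel with $s(\mathcal U)\le s$, so $N_{s(\mathcal U)}(u)\le1$. Jensen's inequality and (13) give
$$\mathbb E\|\eta\|_s^2\le\lambda.\tag{14}$$

**Step 3: Halving the description length.** Suppose in addition that $s^2\ge8J$. Put
$$i_*=\lceil\tfrac12\log_2(20J)\rceil,\qquad t_i=2^i\sqrt\lambda\quad(0\le i\le i_*),$$
so that $t_{i_*}\epsilon\ge1$. Fix a cover of $K_s$ by at most $e^{s^2/4}$ closed balls of radius $\epsilon$. It also covers the closure of $K_s$. We assign a code point $\omega$ to $\eta$ as follows.

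- If $\|\eta\|_s\le t_{i_*}$, take the smallest $t_i\ge\|\eta\|_s$. Let $\omega$ be $t_i$ times a center nearest to $\eta/t_i$. Then $|\eta-\omega|\le t_i\epsilon$ and $t_i^2\le\lambda+4\|\eta\|_s^2$.
- Otherwise, let $\omega=0$. Then $|\eta-\omega|\le1\le\epsilon\|\eta\|_s$.

By (14), $\mathbb E|\eta-\omega|^2\le5\lambda\epsilon^2$. Since $i_*+2\le6J\le e^{2J}\le e^{s^2/4}$, the number of code points is at most
$$(i_*+2)e^{s^2/4}\le e^{s^2/2}.$$

Let $\mathcal P'$ be the partition generated by $\omega$, and put $\eta'=\mathbb E[\theta\mid\mathcal P']$. This partition is coarser than $\mathcal P$, so $\eta'=\mathbb E[\eta\mid\omega]$. Hence
$$\mathbb E|\eta|^2-\mathbb E|\eta'|^2=\mathbb E|\eta-\eta'|^2\le\mathbb E|\eta-\omega|^2\le5\lambda\epsilon^2.\tag{15}$$

**Step 4: Iteration.** The sphere has a partition into at most $5^k\le e^{2k}$ cells, each contained in a ball of radius $1/2$. For this partition,
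$$\mathbb E|\eta|^2=1-\mathbb E|\theta-\eta|^2\ge3/4.$$
Starting from $s^2=2k$, apply Step 3 and halve $s^2$ for as long as $s^2\ge8J$. This takes at most $J$ steps. By (15), the final conditional mean satisfies
$$\mathbb E|\eta|^2\ge\tfrac34-5J\lambda\epsilon^2=\tfrac12.$$

At the end, $1\le s^2<8J$. From $K_s\subset sK_1$ and (12), we have $|\eta|\le s\epsilon\|\eta\|_s$. Then (14) gives
$$\mathbb E|\eta|^2\le8J\epsilon^2\lambda=\tfrac25,$$
which is a contradiction. ∎

## Appendix E Proof of Theorem 4.4

Assume $\Sigma=I$. The lower bound follows from Lemma C.2.

For the upper bound, note that every $K_s$ spans the same subspace as $\{\widetilde\beta(f):f\in\mathcal F\}$. If this subspace is $\{0\}$, there is nothing to estimate. Otherwise we work inside it, where the sets $K_s$ have nonempty interior. Fix $\epsilon>\epsilon(\mathcal F)$ and take a plan $\Pi$ from Lemma C.3.

Consider a panel $\mathcal U$ of level $s$. Split the train data into $b=\lceil4s^2\rceil\le8k$ blocks of size $\lfloor n/b\rfloor\ge n/(2b)$. For $u\in\mathcal U$, let $a$ be a minimizer in Lemma C.1, and let $\widehat\psi_s(u)$ be a median of the block averages of $a(X_i)Y_i$.

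Each block average has mean $\mathbb E_p[af]$, which is within $N_s(u)/\sqrt n$ of $u^\top\widetilde\beta(f)$. Its variance is at most
$$\frac{2b(B^2+\sigma^2)\|a\|_{L_2(p)}^2}{n}\le\frac{10(1+B^2/\sigma^2)N_s(u)^2}{n}=:v_u^2.$$

If the median deviates from $\mathbb E_p[af]$ by more than $tv_u$, then so do at least half of the block averages. For $t\ge3$, Chebyshev's inequality and independence bound this probability by $(2/t)^b$. Since $|\mathcal U|\le e^{b/4}$ and $b\ge4$, the probability that it happens for some $u\in\mathcal U$ is at most $(3/t)^4$. Integrating this tail and adding the bias gives
$$n\,\mathbb E_f\max_{u\in\mathcal U}\frac{\big(\widehat\psi_s(u)-u^\top\widetilde\beta(f)\big)^2}{N_s(u)^2}\le362\Big(1+\frac{B^2}{\sigma^2}\Big).$$

Let $\widehat\beta$ minimize (6) with these estimates and with $N_s$ in place of $\widehat N_s$. The argument of (7) yields
$$n\,\mathbb E_f|\widehat\beta-\widetilde\beta(f)|^2\le\frac{4\cdot362\,(1+B^2/\sigma^2)}{\Lambda(\Pi)}\le C\Big(1+\frac{B^2}{\sigma^2}\Big)\log_2(2k)\,\epsilon^2.$$
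Letting $\epsilon\downarrow\epsilon(\mathcal F)$ completes the proof. ∎
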